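# The cost of James-Stein accuracy for the Gibbs sampler

Claude

*Autonomous unpublished manuscript*

**Summary.** We ask how fast the two-block Gibbs sampler for $K$ normal means with known variance $V$ can be made by a choice of hierarchical prior. We require the posterior mean to have empirical Bayes regret at most $R$ whenever the means are a normal sample of variance at most $V$, and we measure the relaxation time at typical data from the same models. Suppose the location has a flat prior and $R$ lies between a constant and $K$. If the random effects are normal, as in Rosenthal (1996), then the best relaxation time over all priors on their variance is of order $K/R$. For $1\ll R\ll K$, and typical data of probability approaching one, the limiting constant is $3-2\sqrt2$. If the random effects may have any conditionally independent distributions, then the best relaxation time is of order $\sqrt{K/R}$. It is attained by a deliberately misspecified two-component prior.

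## 1. Introduction.

Rosenthal (1996) obtained numerical convergence bounds for the Gibbs sampler in the model
$$Y_i\mid\theta_i\sim N(\theta_i,V),\qquad \theta_i\mid\mu,A\sim N(\mu,A)\qquad(1\le i\le K),$$
with a flat prior on $\mu$ and an inverse gamma prior on $A$. He showed that 140 iterations suffice for the baseball data of Efron and Morris, and remarked on how strongly the sampler depends on the prior. The prior in that example shrinks the data by less than 2%, whereas the James-Stein estimator shrinks them by 79% (see Section 3). This raises the question of whether some other prior gives both fast convergence and the accuracy of James-Stein.

Later work has improved the convergence bounds for a given prior. Yang and Rosenthal (2023) proved that a bounded number of iterations suffices as $K\to\infty$, from a suitable start, if the sample variance stays bounded and exceeds $V$ by a fixed amount. Ascolani and Zanella (2024) proved dimension-free bounds from warm starts for many hierarchical models, with data generated at a fixed hyperparameter. Davis and Hobert (2021) gave numerical evidence for a dimension-free spectral gap, again for fixed $A>0$.

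None of these results is uniform near $A=0$, where shrinkage gains the most. The sampler is known to be slow when $A$ is fixed and small (Gelfand, Sahu and Carlin, 1995; Roberts and Sahu, 1997), but a prior is free to avoid small values of $A$. The lower bounds of Qin and Hobert (2021) concern the drift and minorization method rather than the chain. Closest in spirit to our question is the work of Yang, Wainwright and Jordan (2016), who designed a variable selection prior with both statistical and mixing guarantees. We know of no earlier result on the best convergence rate compatible with a given accuracy of shrinkage.

We measure accuracy by the regret $R$ relative to the Bayes rule which knows $\mu$ and $A$, in units of $V$, over the range $0\le A\le V$. The raw data have $R=K$, and the James-Stein estimator has $R=3$. We measure speed by the relaxation time at typical data, in the worst case over the same range.

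We prove (Section 3) that every prior on $A$ has relaxation time at least of order $K/R$. If the normal distribution of the $\theta_i-\mu$ is replaced by any conditionally independent model, parametric or not, the relaxation time is still at least of order $\sqrt{K/R}$. For worst-case data the latter bound does not need the flat prior on $\mu$. Thus no such hierarchy has both a dimension-free spectral gap and regret $o(K)$.

We then show (Section 4) that both orders are attained when $R$ lies between a constant and $K$, and we find the limiting constant for normal effects. In particular, bounded regret costs a relaxation time of order $K$ with normal effects, but only of order $\sqrt K$ with suitable non-normal effects, even though the true means are normal. Theorem 10 collects these results.

Definitions are in Section 2, and the longer calculations are in an Appendix.

## 2. The model.

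We rescale so that $V=1$, and write $n=K-1\ge1$. Thus $Y\mid\theta\sim N(\theta,I_K)$. We use three nested classes of priors.

* A *hierarchical prior* consists of a $\sigma$-finite prior for a hyperparameter $\xi$ in a standard Borel space, and conditional distributions under which $\theta_1,\ldots,\theta_K$ are independent given $\xi$. The posterior must be proper for every $y\in\mathbf R^K$.
* It is a *location prior* if $\xi=(\mu,\eta)$ has prior $d\mu\,\Pi(d\eta)$, and the conditional law of each $\theta_i-\mu$ depends on $\xi$ only through $\eta$.
* It is a *normal prior* if moreover $\eta=A>0$ and $\theta_i\mid\mu,A\sim N(\mu,A)$.

Priors may depend on $K$, but not on the data. Rosenthal's priors are the normal priors with $\Pi=IG(a,b)$.

The symbols $\mathbf E$ and $\mathbf{Var}$ refer to the posterior, and $\delta(y)=\mathbf E\theta$. We write $Z$ for a standard normal variable, and $C$ for an absolute constant which may change from line to line.

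The Gibbs sampler alternates the updates
$$\xi^{(k)}\sim\mathcal L(\xi\mid\theta^{(k-1)},y),\qquad \theta^{(k)}\sim\mathcal L(\theta\mid\xi^{(k)},y).$$
The chain $\theta^{(k)}$ is reversible with non-negative spectrum. Its *relaxation time* $T(y)$, the inverse of its spectral gap, is the least number in $[1,\infty]$ such that
$$\mathbf{Var}\,g(\theta)\le T(y)\,\mathbf E\,\mathbf{Var}(g(\theta)\mid\xi)\tag{1}$$
for all square-integrable $g$. Since $1-1/T(y)$ is the squared maximal correlation of $\theta$ and $\xi$ (Liu, Wong and Kong, 1994), we also have
$$\mathbf{Var}\,F(\xi)\le T(y)\,\mathbf E\,\mathbf{Var}(F(\xi)\mid\theta).\tag{2}$$

The relaxation time limits all bounds of Rosenthal's type. Suppose the total variation distance after $k$ steps is at most $B\rho^k$, where $B$ is an integrable function of the starting state. Then bounded functions of $\theta$ have lag-$k$ autocorrelations $O(\rho^k)$, and the spectral theorem gives $\rho\ge1-1/T(y)$. So Proposition 1 of Rosenthal (1996) cannot certify a distance of $0.01$ in fewer than $(T(y)-1)\log100$ iterations, whatever drift function is used.

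Let $P_{A_0}$ be the law under which the $\theta_i$ are i.i.d. $N(0,A_0)$, so that the $Y_i$ are i.i.d. $N(0,1+A_0)$. The Bayes rule under $P_{A_0}$ is $u_0Y$, where $u_0=A_0/(1+A_0)$. The *regret* of a prior is the largest excess risk of its posterior mean,
$$\mathrm{Reg}=\sup_{0\le A_0\le1}E_{A_0}|\delta(Y)-u_0Y|^2 .$$
This is essentially the criterion of Efron and Morris (1973). Put $\Delta=\sum(Y_i-\overline Y)^2$. For $K\ge4$, the James-Stein estimator $\overline Y+(1-\frac{K-3}{\Delta})(Y_i-\overline Y)$ has excess risk $3/(1+A_0)$.

For $0<q<1$, we define the relaxation time at typical data to be
$$T_q=\inf\{x:\ P_{A_0}(T(Y)\le x)\ge q\ \text{ for all }A_0\in[0,1]\}.$$
For a location prior, neither $\mathrm{Reg}$ nor $T_q$ changes if the true means are centred somewhere other than $0$.

We record some formulas for normal priors. Put $u=A/(1+A)$. The posterior satisfies
$$u\sim\pi_\Delta(du)\propto e^{u\Delta/2}\nu(du),\qquad \mu\mid u\sim N\Big(\overline y,\frac1{K(1-u)}\Big),\qquad \theta_i\mid\mu,u\sim N\big((1-u)\mu+uy_i,\ u\big).\tag{3}$$
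Here $\nu$ is $(1-u)^{n/2}$ times the prior of $u$, and is a finite measure on $(0,1)$. Let $m(x)$ and $v(x)$ be the mean and variance of $\pi_x$, so that $m'=v/2\ge0$. Then $\delta_i=\overline y+m(\Delta)(y_i-\overline y)$. Since a size-biased $\chi^2_n$ variable is $\chi^2_{n+2}$,
$$E_{A_0}|\delta(Y)-u_0Y|^2=(1-u_0)+n(1+A_0)\,E\big[m((1+A_0)Q)-u_0\big]^2,\qquad Q\sim\chi^2_{n+2}.\tag{4}$$

## 3. Lower bounds.

Let $\Sigma(y)$ be the posterior covariance matrix of $\theta$. The posteriors form an exponential family in $y$, so $\delta$ is smooth and its Jacobian is $\Sigma$. Applying (1) to $g=\sum c_i\theta_i$, and using conditional independence, gives

**Lemma 1.** *For any hierarchical prior and any $c\in\mathbf R^K$, we have $c^{\top}\Sigma(y)c\le T(y)\sum_ic_i^2\,\Sigma_{ii}(y)$.*

We combine this with Gaussian integration by parts, as in Stein (1981).

**Theorem 2.** *Suppose $\mathrm{Reg}\le R$.*

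*(a) For a location prior, $E_0[1/T(Y)]\le\sqrt{R/K}$. Hence $T_q\ge q\sqrt{K/R}$.*

*(b) For any hierarchical prior, $\sup_yT(y)\ge\frac1{14}\sqrt{K/R}$.*

**Proof.** Put $\varepsilon=\sqrt{R/K}$. The integrations by parts below are valid because $\delta_i$ is smooth, non-decreasing in $y_i$, and square-integrable under each $P_{A_0}$ with $A_0\le1$.

(a) Given $\eta$ and the differences $\theta_i-\mu$, the flat prior makes $\overline\theta$ exactly $N(\overline y,1/K)$. So $\mathbf{Var}\sum\theta_i=K$, and Lemma 1 gives $K/T(y)\le\sum\Sigma_{ii}(y)$. Also
$$E_0\sum\Sigma_{ii}(Y)=E_0\langle Y,\delta(Y)\rangle\le\sqrt{KR}.$$
This proves the first claim, and Markov's inequality gives the second.

(b) We may assume that $\varepsilon<1/14$ and that $T^*=\sup_yT(y)$ is finite. Let $X\sim N(0,I_K)$. For $1\le\sigma\le\sqrt2$, the regret bound says that
$$\delta(\sigma X)=(\sigma-1/\sigma)X+e_\sigma,\qquad E|e_\sigma|^2\le K\varepsilon^2.$$
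Choose $\sigma_1>1$ with $\sigma_1-1/\sigma_1=4\varepsilon$, so that $\sigma_1\le1+4\varepsilon<\sqrt2$. Then
$$2K\varepsilon\le E\langle X,\delta(\sigma_1X)-\delta(X)\rangle=\int_1^{\sigma_1}E\big[X^\top\Sigma(\sigma X)X\big]d\sigma\le T^*\int_1^{\sigma_1}E\sum X_i^2\Sigma_{ii}(\sigma X)\,d\sigma .$$
The last integrand equals $\sigma^{-1}E\sum(X_i^3-2X_i)\delta_i(\sigma X)$. Since $E[(Z^3-2Z)Z]=1$ and $E(Z^3-2Z)^2=7$, it is at most $(4+\sqrt7)K\varepsilon\le 7K\varepsilon$. Thus $2K\varepsilon\le28\,T^*K\varepsilon^2$. ∎

For normal priors, functions of $u$ give a stronger bound. If $m$ is to follow the data, then $v=2m'$ must be fairly large at some point. The next lemma, proved in the Appendix, converts this into slow convergence on a whole interval of data sets. It needs no regularity of the prior.

**Lemma 3.** *For any normal prior, if $\Delta=x+h$ with $x\ge0$ and $h>0$, then*
$$T(y)\ \ge\ \frac n2\cdot\frac{v(x)}{m(x)^2+v(x)}\cdot\frac{e^{-3h^2/n}}{1+h^2v(x)/4}.$$

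**Theorem 4.** *Let $0<q<1$, and define $z_q$ by $P(|Z|>z_q)=q$.*

*(a) For any sequence of normal priors with $\mathrm{Reg}\le R$, where $R\to\infty$ and $R/K\to0$,*
$$\liminf\ \frac RK\,T_q\ \ge\ (3-2\sqrt2)\,e^{-64z_q^2}.$$

*(b) There is $c_q>0$ such that, for all $K$ and $R$, every normal prior with $\mathrm{Reg}\le R$ has $T_q\ge c_qK/R$.*

**Proof.** (a) Put $\varepsilon=\sqrt{R/n}$ and $x_s=n(1+s\varepsilon)$. We claim that for each fixed $s\ge0$,
$$s-1-o(1)\ \le\ m(x_s)/\varepsilon\ \le\ s+1+o(1).\tag{5}$$
To see this, take $A_0=s'\varepsilon$ with $s'>s$ fixed. Since $\varepsilon\sqrt n\to\infty$, we have $(1+A_0)Q\ge x_s$ with probability tending to one. As $m$ is non-decreasing, (4) gives $m(x_s)-u_0\le(1+o(1))\varepsilon$. Letting $s'\downarrow s$ proves the upper bound. The lower bound is trivial for $s=0$, and otherwise follows in the same way with $s'<s$.

Now let $H(s)=\varepsilon/m(x_s)>0$, so that
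$$-H'(s)=\frac{R\,v(x_s)}{2\,m(x_s)^2}.$$
Put $s_1=2+\sqrt2$. By (5), $H(0)\ge1-o(1)$ and $H(s_1)\le\sqrt2-1+o(1)$. Hence the average of $-H'$ over $[0,s_1]$ is at least
$$\frac{2-\sqrt2}{2+\sqrt2}-o(1)=3-2\sqrt2-o(1).$$
Its average over $[s_1,6]$ is at most $(\sqrt2-1)/(4-\sqrt2)+o(1)$, and this constant is less than $3-2\sqrt2$. By continuity we can choose $s\in[0,6]$, depending on the prior, so that $-H'(s)\to3-2\sqrt2$.

At $x=x_s$ we then have $v/m^2\sim2(3-2\sqrt2)/R\to0$. Also $m(x)\le m(x_6)\le(7+o(1))\varepsilon$, so eventually $v\le17/n$. Fix $\omega>\sqrt8\,z_q$. Lemma 3 gives
$$T(y)\ge(3-2\sqrt2-o(1))\,e^{-8\omega^2}\,\frac KR\qquad\text{whenever }x<\Delta\le x+\omega\sqrt n .$$
Choose $A_0$ so that $n(1+A_0)=x+\omega\sqrt n/2$. Then $0\le A_0\to0$. By the central limit theorem, the $P_{A_0}$-probability of this interval tends to $P(|Z|\le\omega/\sqrt8)>1-q$. So the same lower bound holds for $T_q$, and we let $\omega\downarrow\sqrt8\,z_q$.

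(b) Otherwise there is a sequence of priors with $\alpha=RT_q/K\to0$. We have $R\ge1$ by (4), and $T_q\ge1$. So $R'=R/\sqrt\alpha$ is eventually also a regret bound, and it satisfies $R'\to\infty$ and $R'/K\le R'T_q/K\to0$. This contradicts (a). ∎

In particular, any normal prior whose posterior mean dominates the James-Stein estimator has $T_q\ge c_qK/3$.

We return to the baseball example, in its original units. There $K=18$, $V=0.00434$, $\Delta=0.0822$, $a=-1$ and $b=2$. Given $\theta$, the variance $A$ is inverse gamma with shape $7.5$ and scale at least $2$. So for all data, the shrinkage $1-m$ satisfies
$$\mathbf E\frac V{V+A}\le\frac{7.5\,V}2<0.0163 .$$
By (4) the regret exceeds $17.4$, against $18$ for the raw data and $3$ for James-Stein. The James-Stein shrinkage for these data is $15V/\Delta\approx0.79$. Taking $g=\sum\theta_i$ in (1), and using (3), gives $T(y)\ge1/m$ for every normal prior. So any prior on $A$ which shrinks these data as much as James-Stein has convergence rate $\rho\ge0.79$.

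**Remark.** In Theorem 2 the hyperparameter may be infinite-dimensional. For example, $\eta$ may be a random distribution for the $\theta_i-\mu$, with a Dirichlet process prior.

## 4. Priors which attain the bounds.

Our upper bounds compare missing information with observed information, in the spirit of Liu (1994). The proof is a version of the two-scale argument for functional inequalities (cf. Grunewald, Otto, Villani and Westdickenberg, 2009).

Fix the data. Suppose that $\xi=(\mu,t)$, with $t$ in an interval, has posterior density $\pi(\mu,t)$. Let $\tilde\theta$ be $\theta$, possibly together with further latent variables. Let $I_\mu$ and $I_t$ be the Fisher informations for $\mu$ and for $t$ in the family $\mathcal L(\tilde\theta\mid\mu,t,y)$. We assume that conditional expectations of bounded functions may be differentiated under the integral sign. This holds in both applications, where the densities are continuously differentiable with locally uniform Gaussian tails.

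**Lemma 5.** *Suppose that for all bounded $C^1$ functions $F$,*
$$\mathbf{Var}(F(\mu)\mid t)\le c_1(t)\,\mathbf E(F'(\mu)^2\mid t),\qquad \mathbf{Var}\,F(t)\le\mathbf E\big(c_2(t)F'(t)^2\big).\tag{6}$$
*Suppose also that for all $\mu$ and $t$,*
$$c_1I_\mu\le T_1,\qquad c_2\,\mathbf E(I_t\mid t)\le T_2,\qquad c_2\,\mathbf{Var}(\partial_t\log\pi(\mu,t)\mid t)\le T_3 .$$
*Then $T(y)\le1+T_1+(\sqrt{T_2}+\sqrt{T_1T_3})^2$.*

**Proof.** It is enough to prove (1) for bounded $g(\tilde\theta)$. Let $F$ and $W$ be the mean and variance of $g$ given $(\mu,t)$, and let $\overline F$ and $\overline W$ be their means given $t$. Each partial derivative of $F$ is the covariance of $g$ with a score. So $(\partial_\mu F)^2\le I_\mu W$ and $(\partial_tF)^2\le I_tW$. By (6), $\mathbf{Var}(F\mid t)\le T_1\overline W$. Next,
$$\overline F\,'(t)=\mathbf E(\partial_tF\mid t)+\mathbf{Cov}(F,\partial_t\log\pi\mid t),$$
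so Cauchy-Schwarz gives $c_2\,(\overline F\,')^2\le(\sqrt{T_2}+\sqrt{T_1T_3})^2\,\overline W$. Now apply (6) to the last term of
$$\mathbf{Var}\,g=\mathbf EW+\mathbf E\,\mathbf{Var}(F\mid t)+\mathbf{Var}\,\overline F.\qquad∎$$

We verify (6) in two ways. The first is the inequality of Brascamp and Lieb (1976): for a density proportional to $e^{-U}$ on an interval, with $U''$ continuous and positive, $\mathrm{Var}\,F\le E(F'^2/U'')$. The second is a Hardy-type bound (cf. Muckenhoupt, 1972), proved in the Appendix.

**Lemma 6.** *Let $X$ have density proportional to $e^{-U}$ on an interval containing $x_0$, with $U$ continuously differentiable. Suppose that for some $\kappa>0$ and $\lambda\ge0$,*
$$\mathrm{sgn}(x-x_0)\,U'(x)\ge\kappa|x-x_0|-\lambda\sqrt\kappa\qquad\text{for all }x .$$
*Then $\sqrt\kappa\,|X-x_0|$ is stochastically smaller than $\lambda+|Z|$. Also $\mathrm{Var}\,F(X)\le26\,e^{\lambda^2}\kappa^{-1}EF'(X)^2$ for bounded $C^1$ functions $F$.*

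We begin with normal effects. The proof of Theorem 4 suggests making $1/m$ nearly linear in $\Delta$ until $m$ reaches $\sigma=(1+\sqrt2)\varepsilon$. We therefore give $u=A/(1+A)$ the prior density proportional to
$$\exp\Big(-\frac n2\int_\varepsilon^u\chi(x)\,dx\Big)\quad\text{on }[\varepsilon,1),\qquad\text{where }\ \chi(x)=\varepsilon-\frac{(\sigma-x)_+^2}x.\tag{7}$$

**Theorem 7.** *If $n^{-1/2}\le\varepsilon\le1/3$, then the normal prior (7) has $\mathrm{Reg}\le(\varepsilon\sqrt n+C)^2$, and for all data*
$$T(y)\le\frac{3-2\sqrt2}{\varepsilon^2}+\frac{C(1+\Delta/n)}\varepsilon .$$

**Proof.** We have $\chi(\varepsilon)=-\varepsilon$ and $\chi'(u)=(\sigma^2/u^2-1)_+$, so $|\chi|\le\varepsilon$ on $[\varepsilon,1)$. The posterior density of $u$ is proportional to $e^{-U}$, where
$$U'(u)=\frac n2\Big(G(u)-\frac\Delta n\Big),\qquad G(u)=\frac1{1-u}+\chi(u),\qquad G'(u)\ge\max\Big\{\frac1{(1-u)^2},\frac{\sigma^2}{u^2}\Big\}.$$
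We use Lemma 5 with $t=u$, $c_1=1/(K(1-u))$ and $c_2=2/(nG')$. From (3),
$$I_\mu=\frac{K(1-u)^2}u,\qquad \mathbf E(I_u\mid u)=\frac K{2u^2}+\frac\Delta u+\frac1{u(1-u)},\qquad\mathbf{Var}(\partial_u\log\pi\mid u)=\frac1{2(1-u)^2}.$$
So we may take
$$T_1=\frac1\varepsilon,\qquad T_2=\frac K{n\sigma^2}+\frac{2(\Delta+1)}{n\varepsilon},\qquad T_3=\frac1n .$$
Since $n\varepsilon^2\ge1$, we have $T_1T_3\le\varepsilon$ and $2\sqrt{T_1T_2T_3}\le1+\varepsilon T_2$. As $\sigma^{-2}=(3-2\sqrt2)\varepsilon^{-2}$, the bound on $T(y)$ follows.

Let $u^*(\Delta)$ be the posterior mode. It is $1$-Lipschitz in $\Delta/n$, and $|m-u^*|\le\sqrt{2/n}$ by Lemma 6. We claim that $|u^*-u_0|\le\varepsilon(1-u_0)$ when $\Delta/n=1+A_0=1/(1-u_0)$. If the mode is interior, this follows from $|(1-u^*)^{-1}-(1-u_0)^{-1}|=|\chi(u^*)|\le\varepsilon$. Otherwise $u^*=\varepsilon\ge u_0$, and it is immediate. Therefore
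$$|m((1+A_0)Q)-u_0|\le\frac\varepsilon{1+A_0}+\sqrt{2/n}+2\,|Q/n-1|,$$
and (4) gives the regret bound. ∎

We now leave the normal family. With normal effects of small variance $t$, the vector $\theta$ determines $t$ to within about $t/\sqrt K$, while the data determine it only to within $1/\sqrt K$. This is why about $t^{-2}$ steps are needed. To obtain longer steps, we let a small random set of coordinates carry the variance. Let $M$ be a large absolute constant, and take
$$\begin{gathered}\mu\sim\text{flat},\qquad t\sim\text{Uniform}[M\varepsilon,2],\qquad z_i\mid t\sim\text{Bernoulli}(p),\qquad\theta_i\mid\mu,t,z_i\sim N(\mu,\gamma_{z_i}),\\ p=\frac{t^2}{t^2+\varepsilon},\qquad\gamma_0=\varepsilon,\qquad\gamma_1=\varepsilon+t+\frac\varepsilon t,\end{gathered}\tag{8}$$
with the pairs $(z_i,\theta_i)$ independent given $(\mu,t)$. This is a location prior with $\eta=t$.

The random variance $\gamma_{z_i}$ has mean $\varepsilon+t$ and variance exactly $\varepsilon$, for every $t$. So the law of $Y_i$ stays within $O(\varepsilon)$ of a normal law. On the other hand, the variance is carried by about $Kp$ coordinates, and these determine $t$ no better than to within $\sqrt{\varepsilon/K}$. The next lemma, proved in the Appendix, makes this precise. In it we take $\tilde\theta=(\theta,z)$.

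**Lemma 8.** *There are absolute constants $M$ and $\varepsilon_0$ for which the following holds. Let $K^{-1/2}\le\varepsilon\le\varepsilon_0$ and $A_0\in[0,1]$, and use the prior (8). Then there are a function $L(Y)\ge1$ and an event $\mathcal G$, with $E_{A_0}L^4\le C$ and $P_{A_0}(\mathcal G^c)\le CK^{-2}$, such that on $\mathcal G$:*

*(a) the inequalities (6) hold with $c_1=c_2=Ce^{CL^2}/K$;*

*(b) for all $\mu$ and $t$, we have $I_\mu\le3K/\varepsilon$, $\ \mathbf E(I_t\mid t)\le CK/\varepsilon$, and $\mathbf{Var}(\partial_t\log\pi\mid t)\le CL^2K$;*

*(c) $|\delta(Y)-u_0Y|^2\le C(K\varepsilon^2+L^2)$.*

*Moreover, $|\delta(Y)-u_0Y|^2\le C(1+|Y|^2)$ for all data.*

By Lemma 5, $T(Y)\le Ce^{CL^2}/\varepsilon$ on $\mathcal G$, and Markov's inequality bounds the quantiles of $L$. By Cauchy-Schwarz, $\mathcal G^c$ contributes at most $CK\,P_{A_0}(\mathcal G^c)^{1/2}\le C$ to the regret. This gives

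**Theorem 9.** *If $K^{-1/2}\le\varepsilon\le\varepsilon_0$, then the prior (8) has $\mathrm{Reg}\le CK\varepsilon^2$. For each $q\in(0,1)$ there is $C_q$ such that $T_q\le C_q/\varepsilon$ whenever also $K\ge C_q$.*

Let $T_q^{\rm norm}(K,R)$ and $T_q^{\rm loc}(K,R)$ be the infima of $T_q$ over normal priors and over location priors, respectively, subject to $\mathrm{Reg}\le R$. Our results combine as follows.

**Theorem 10.** *(a) For each $q\in(0,1)$ there are positive constants $c_q$ and $C_q$ such that, whenever $C_q\le R\le K$,*
$$c_q\,\frac KR\le T_q^{\rm norm}(K,R)\le C_q\,\frac KR,\qquad q\sqrt{\frac KR}\le T_q^{\rm loc}(K,R)\le C_q\sqrt{\frac KR}.$$

*(b) If $R=R(K)\to\infty$ and $R/K\to0$, then*
$$\lim_{q\uparrow1}\liminf_{K\to\infty}\frac RK\,T_q^{\rm norm}(K,R)=\lim_{q\uparrow1}\limsup_{K\to\infty}\frac RK\,T_q^{\rm norm}(K,R)=3-2\sqrt2 .$$

**Proof.** The lower bounds are Theorems 2 and 4, noting that $z_q\to0$ as $q\uparrow1$. For the upper bounds, $\Delta/n\le2/(1-q)$ with $P_{A_0}$-probability at least $q$. For (a), use Theorems 7 and 9 with $\varepsilon$ a small absolute multiple of $\sqrt{R/K}$. For (b), use Theorem 7 with $\varepsilon=(\sqrt R-C)/\sqrt n$. ∎

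**Remarks.**

(*i*) The proof of Theorem 9 also covers the sampler which alternates between $(\theta,z)$ and $(\mu,t)$. One iteration of it takes $O(K)$ operations and one draw from an explicit univariate density for $t$.

(*ii*) The guarantees for (8) concern normal true means with $A_0\le V$. We claim nothing for it at arbitrary data. Our constants for it are far too large to be of use at $K=18$.

(*iii*) The lower bounds concern samplers which, like Rosenthal's, alternate between $\theta$ and the hyperparameter. They do not apply to non-centred parametrizations (see Papaspiliopoulos, Roberts and Sköld, 2007), or to sampling $A$ directly from its marginal posterior.

## 5. Appendix: Proofs of the remaining lemmas.

**Proof of Lemma 3.** We apply (2) to $F(u)=e^{-hu/2}$. Write $N(x)=\int e^{ux/2}\nu(du)$ for real $x$, and let $u_1,u_2$ be independent draws from $\pi_x$. The posterior of $u$ is $\pi_{x+h}$, so
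$$\frac{\mathbf EF^2}{(\mathbf EF)^2}=\frac{N(x-h)N(x+h)}{N(x)^2}=E\cosh\frac{h(u_1-u_2)}2\ge1+\frac{h^2v(x)}4 .$$
Hence
$$\mathbf{Var}\,F\ge\frac{h^2v(x)/4}{1+h^2v(x)/4}\ \mathbf EF^2.\tag{9}$$

Next let $S=\sum(\theta_i-\overline\theta)^2$, and let $\hat u\ge0$ solve $n\hat u+\Delta\hat u^2=S$. Since $\hat u$ is a function of $\theta$, we have $\mathbf E\,\mathbf{Var}(F\mid\theta)\le\mathbf E(F(\hat u)-F(u))^2$.

Condition on $(\mu,u)$. By (3), $S$ has mean $nu+\Delta u^2$, and
$$\log\mathbf E(e^{-\lambda S}\mid\mu,u)=-\frac n2\log(1+2\lambda u)-\frac{\lambda\Delta u^2}{1+2\lambda u}.$$
For $\lambda\ge0$, the second derivative of this function is at most $2u^2(n+2\Delta u)$. Put
$$X=\frac{S-nu-\Delta u^2}{n+\Delta u},\qquad\Lambda(\lambda)=\log\mathbf E(e^{-\lambda X}\mid\mu,u).$$
Then $\Lambda(0)=\Lambda'(0)=0$, and $0\le\Lambda''\le\beta$ on $[0,\infty)$, where $\beta=2u^2/n$.

The difference $\hat u-u=(S-nu-\Delta u^2)/(n+\Delta u+\Delta\hat u)$ lies between $0$ and $X$. Therefore
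$$\mathbf E\Big[\Big(\frac{F(\hat u)}{F(u)}-1\Big)^2\,\Big|\,\mu,u\Big]\le e^{\Lambda(h)}-2e^{\Lambda(h/2)}+1\le\frac{h^2}4\max_{[0,h]}(e^\Lambda)''\le\frac{h^2}4(\beta+h^2\beta^2)e^{h^2\beta/2}\le\frac{h^2u^2}{2n}e^{3h^2/n}.$$
Finally, $\mathbf E(u^2F^2)/\mathbf EF^2$ is the second moment of $\pi_{x-h}$, which is at most that of $\pi_x$. Thus
$$\mathbf E\,\mathbf{Var}(F\mid\theta)\le\frac{h^2}{2n}e^{3h^2/n}\big(m(x)^2+v(x)\big)\,\mathbf EF^2 .$$
Together with (2) and (9), this proves the lemma. ∎

**Proof of Lemma 6.** We may take $x_0=0$ and $\kappa=1$. Let $f$ be the density, extended by zero. On $x>0$, the function $f(x)e^{(x-\lambda)^2/2}$ is non-increasing. So $X$, given $X>0$, is stochastically smaller than $\lambda+Z$ conditioned to be positive, and hence than $\lambda+|Z|$.

Also $f(x+h)\le f(x)e^{\lambda h-h^2/2}$ for $x,h\ge0$. So $P(X>x)\le Df(x)$, where $D=\sqrt{2\pi}\,e^{\lambda^2/2}$. We may assume $F(0)=0$, and then
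$$\int_0^\infty F^2f\le2\int_0^\infty|FF'|\,P(X>x)\,dx\le2D\Big(\int_0^\infty F^2f\Big)^{1/2}\Big(\int_0^\infty F'^2f\Big)^{1/2}.$$
The same arguments apply on $x<0$, and $4D^2\le26e^{\lambda^2}$. ∎

For the rest of the Appendix we use the prior (8). Let $\phi_s$ be the $N(0,s)$ density, and put
$$s=1+\varepsilon+t,\qquad d=\varepsilon/t\le1/M,\qquad w(x)=e^{x^2/100}.$$
Given $(\mu,t)$, the density of $Y_i-\mu$ is
$$f_t=\frac d{t+d}\,\phi_{s-t}+\frac t{t+d}\,\phi_{s+d}.$$
It has variance $s$. Write $r(t,x)=\log(f_t(x)/\phi_s(x))$.

**Lemma 11.** *Let $M\ge400$, $\varepsilon\le1/M$ and $M\varepsilon\le t\le2$. Then $f_t/\phi_s\ge e^{-\varepsilon x^2/2}$. Also, with $C$ independent of $M$,*
$$|f_t/\phi_s-1|+|\partial_xr|+|\partial_x^2r|\le C\varepsilon w,\qquad|\partial_tr|+|\partial_t\partial_xr|\le C(\varepsilon+d^2)w,\qquad|\partial_t^2r|\le C(\varepsilon+d^2/t)w .$$

**Proof.** We have $f_t=E\phi_W$, where $W\in[1,4]$ has mean $s$ and variance $td=\varepsilon$. Then $E\log W\le\log s$, and $E(1/W)-1/s=E[(W-s)^2/(Ws^2)]\le\varepsilon$. So the first claim follows from Jensen's inequality, $\log f_t\ge E\log\phi_W$.

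Let $\ddot\phi$ denote the second derivative of $\phi$ with respect to the variance. The integral formula for a second divided difference gives
$$\frac{f_t(x)}{\phi_s(x)}-1=\varepsilon\,\Psi(t,d,x),\qquad\Psi=\iint_{\alpha,\beta\ge0,\ \alpha+\beta\le1}\frac{\ddot\phi_{s-\alpha t+\beta d}(x)}{\phi_s(x)}\,d\alpha\,d\beta .$$
Regard $t,d,x$ as free variables in $\Psi$. Each partial derivative of $\Psi$ of order at most two is bounded by a fixed polynomial in $|x|$ times $e^{dx^2/2}$, and hence by $Cw^{1/4}$.

Now substitute $d=\varepsilon/t$. The chain rule introduces the factors
$$\varepsilon|d'|=d^2,\qquad\varepsilon d'^2=d^3/t,\qquad\varepsilon d''=2d^2/t .$$
So $\varepsilon\Psi$ satisfies the bounds claimed for $r$, with $w^{1/4}$ in place of $w$. Since $r=\log(1+\varepsilon\Psi)$ and $(1+\varepsilon\Psi)^{-1}\le w^{1/4}$, the bounds for $r$ follow. ∎

**Proof of Lemma 8.** Let $J=[M\varepsilon,2]$, $s_0=1+A_0$ and $t_*=A_0-\varepsilon$, so that $s_0-s=t_*-t$. On $\mathbf R\times J$ the posterior density is proportional to $e^{\ell}$, where
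$$\ell(\mu,t)=\sum_i\log f_t(Y_i-\mu).$$

*Step 1: the mean score.* Let $\psi(t)=\int(\partial_t\log f_t)\,\phi_{s_0}$ and $\beta=\varepsilon_0+M^{-2}$. We have $\partial_t\log f_t=(x^2-s)/(2s^2)+\partial_tr$. Both the left side and the first term have mean zero under $f_t$, so $\int(\partial_tr)f_t=0$. Hence
$$\psi(t)=\frac{t_*-t}{2s^2}+\int(\partial_tr)(\phi_{s_0}-f_t).$$
By Lemma 11, $\int w\,|\phi_{s_0}-f_t|\le C(|t-t_*|+\varepsilon)$. So the last integral is at most $C\beta(|t-t_*|+\varepsilon)$ in absolute value. Differentiating,
$$\psi'(t)=-\frac1{2s^2}-\frac{t_*-t}{s^3}+\int(\partial_t^2r)(\phi_{s_0}-f_t)-\int(\partial_tr)\,\partial_tf_t .$$
When $|t-t_*|\le\varepsilon$, each of the last three terms is at most $C\beta$ in absolute value. For the first integral this uses $\varepsilon d^2/t=d^3$.

We now fix $M\ge400$ so large, and take $\varepsilon_0\le1/M$ so small, that on $J$
$$\frac{\psi(t)}{t_*-t}\ge\frac1{64}\quad\text{if }|t-t_*|\ge\varepsilon,\qquad\psi'(t)\le-\frac1{64}\quad\text{if }|t-t_*|\le\varepsilon .$$
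This is possible since $s\le4$. If $\psi$ has a zero in $J$, call it $t_0$. It is unique, and lies within $\varepsilon$ of $t_*$. Otherwise $\psi<0$ on $J$, because $\psi(2)<0$. In that case put $t_0=M\varepsilon$, and note that $t_0>t_*-\varepsilon$. In both cases,
$$|t_0-t_*|\le(M+1)\varepsilon,\qquad-\mathrm{sgn}(t-t_0)\,\psi(t)\ge\frac{|t-t_0|}{128}\quad(t\in J).\tag{10}$$

*Step 2: the good event.* Define
$$L=1+K^{-1/2}\sup_{t\in J}\Big(|\partial_\mu\ell(0,t)|+|\partial_t\ell(0,t)-K\psi(t)|\Big).$$
Under $P_{A_0}$, both expressions inside the absolute values are sums of $K$ i.i.d. centred terms, the first by symmetry. The $L^4$ norm of such a sum is at most $C\sqrt K$ times that of one term.

Bound each supremum by the value at $t=2$ plus the integral of the absolute $t$-derivative. By Lemma 11, the differentiated terms have $L^4$ norm at most $C(1+\varepsilon^2/t^3)$, whose integral over $J$ is at most $C$. Minkowski's inequality then gives $E_{A_0}L^4\le C$.

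Let
$$\mathcal G=\Big\{L\le\sqrt K,\ \ \sum w(Y_i)^4\le2K\Big\}.$$
We have $E_{A_0}w(Y_1)^4<1.1$ and $E_{A_0}w(Y_1)^{16}\le C$. So fourth moments give $P_{A_0}(\mathcal G^c)\le CK^{-2}$. On $\mathcal G$,
$$|Y|^2\le25K,\qquad\sum w(Y_i-\mu)^2\le2K\,w(\mu)^4\quad(\mu\in\mathbf R).\tag{11}$$

*Step 3: the law of $\mu$ given $t$.* Since $f_t$ is a mixture of centred normals with variances in $[1,4]$, we have $\partial_x\log f_t(x)=-b_t(x)\,x$ with $\frac14\le b_t\le1$. Hence, for all data,
$$-\mathrm{sgn}(\mu)\,\partial_\mu\ell\ge K|\mu|/4-\sqrt K\,|Y|.\tag{12}$$
On $\mathcal G$, this is at least $K|\mu|/8$ when $|\mu|\ge40$. When $|\mu|\le40$, Lemma 11 and (11) give $\partial^2_\mu\ell\le-K/4+C\varepsilon K\le-K/8$, after decreasing $\varepsilon_0$. So on $\mathcal G$,
$$-\mathrm{sgn}(\mu)\,\partial_\mu\ell\ge K|\mu|/8-L\sqrt K\qquad\text{for all }\mu\text{ and }t .$$
Lemma 6 now gives the claimed $c_1$. It also shows that $|\mu|$, given $t$, is stochastically smaller than $C(L+|Z|)/\sqrt K$. We have $L\le\sqrt K$, and $K\ge\varepsilon_0^{-2}$ may be assumed large. Thus
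$$\mathbf E(w(\mu)^8\mid t)\le C,\qquad\mathbf E(\mu^2w(\mu)^8\mid t)\le CL^2/K.\tag{13}$$

*Step 4: the law of $t$.* We have $|\partial_x\partial_t\log f_t|\le Cw$. So on $\mathcal G$, (11) gives $|\partial_t\ell(\mu,t)-\partial_t\ell(0,t)|\le CK|\mu|\,w(\mu)^4$. By (13) and the definition of $L$,
$$\mathbf E\big[(\partial_t\ell(\mu,t)-K\psi(t))^2\mid t\big]\le CL^2K .$$
This proves the third bound in (b).

The marginal posterior density of $t$ has logarithmic derivative $\mathbf E(\partial_t\ell\mid t)$, which is therefore within $CL\sqrt K$ of $K\psi(t)$. By (10), Lemma 6 applies with $x_0=t_0$, $\kappa=K/128$ and $\lambda=CL$. This completes (a), and also gives
$$\mathbf E(t-t_*)^2\le C(\varepsilon^2+L^2/K).\tag{14}$$

*Step 5: the informations.* Each of $I_\mu$ and $I_t$ is a sum over $i$ of conditional variances, given $(\mu,t,Y_i)$, of a score of the prior density of $(z_i,\theta_i)$. Fix $i$ and drop the subscript. Put $x=Y-\mu$, and let $\hat p$ be the conditional probability that $z=1$. Given $z$ as well, $\theta-\mu$ is normal with mean $\gamma_zx/(1+\gamma_z)$ and variance $\gamma_z/(1+\gamma_z)$.

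The score for $\mu$ is $(\theta-\mu)/\gamma_z$. Given $z$, it has mean $x/(1+\gamma_z)$ and variance at most $1/\varepsilon$. Put $\zeta=(1+\gamma_0)^{-1}-(1+\gamma_1)^{-1}\in(0,1)$. The variance of the conditional mean is
$$\zeta^2x^2\hat p(1-\hat p)\le\zeta^2x^2\,\frac{1-\hat p}{\hat p}\le\zeta^2x^2\,\frac{2\varepsilon}{t^2}\,e^{-\zeta x^2/2}\le\frac2\varepsilon .$$
Hence $I_\mu\le3K/\varepsilon$.

Up to an additive function of $t$, the score for $t$ is
$$z\left[\frac2t+\frac{\gamma_1'}{2\gamma_1}\Big(\frac{(\theta-\mu)^2}{\gamma_1}-1\Big)\right],\qquad\text{where }\ \frac{|\gamma_1'|}{\gamma_1}\le\frac1t .$$
Its conditional second moment is at most $C\hat p\,(1+x^4)/t^2$. By Lemma 11, $\hat p=p\,\phi_{s+d}/f_t\le p\,e^{(d+\varepsilon)x^2/2}$. Since $p/t^2\le1/\varepsilon$, we obtain $I_t\le C\varepsilon^{-1}\sum w(Y_i-\mu)$. Now (11) and (13) complete (b).

*Step 6: the posterior mean.* We have $\mathbf E(\theta_i\mid\mu,t)=Y_i+\partial_x\log f_t(Y_i-\mu)$. Therefore
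$$\delta_i(Y)-u_0Y_i=\mathbf E\Big[\Big(\frac1{s_0}-\frac1s\Big)Y_i+\frac\mu s+\partial_xr(t,Y_i-\mu)\Big].$$
On $\mathcal G$, Lemma 11 and (11) give
$$|\delta(Y)-u_0Y|^2\le CK\,\mathbf E\big[(t-t_*)^2+\mu^2+\varepsilon^2w(\mu)^4\big],$$
and (c) follows from (13) and (14).

For arbitrary data, the bounds on $b_t$ give $|\delta_i(Y)-u_0Y_i|\le|Y_i|+\mathbf E|\mu|$. By (12) and Lemma 6, $\mathbf E|\mu|\le C(1+|Y|)/\sqrt K$. This proves the last claim. ∎
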